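# The distance from a random matrix to large growth in Gaussian elimination with partial pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination with partial pivoting rarely has large growth on random matrices. We ask how far a random matrix must be moved before large growth appears. For a real $n\times n$ Gaussian or Haar orthogonal matrix, in exact arithmetic and with probability tending to one, we show that the relative distance to superpolynomial growth in the spectral norm is $n^{-2+o(1)}$. For fixed $\beta>0$, no perturbation of relative size $n^{-2-\beta}$ changes any pivot row. For fixed $0<\beta\le1$ and $\gamma<\beta/3$, some perturbation of relative size $n^{-2+\beta}$ produces growth at least $\exp(n^\gamma)$. For every fixed $0<\gamma<1$, growth $\exp(n^\gamma)$ occurs within relative distance $n^{-1+\gamma+o(1)}$. In the Haar case the perturbed matrix can be taken orthogonal. The perturbations depend on the matrix, and the proof gives no efficient way to find them.

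## 1. Introduction and motivations

Gaussian elimination (GE) reduces $A=A^{(1)}\in\mathbb R^{n\times n}$ to an upper triangular matrix $A^{(n)}$, one column at a time. Partial pivoting (GEPP) takes as pivot the largest entry in the leading column of the remaining block, and complete pivoting (GECP) takes the largest entry of that whole block. Since Wilkinson [20], the stability of GE has been measured by the growth factor
$$\rho(A)=\frac{\max_{i,j,k}|A^{(k)}_{ij}|}{\max_{i,j}|A_{ij}|}.$$
Here $\rho$ always refers to GEPP in exact arithmetic, with ties going to the lowest row index.

Growth can be exponential in $n$, but this is almost never observed. Peca-Medlin [13] approached this discrepancy through local behavior. He sampled additive and orthogonal neighborhoods of matrices with exponential GEPP growth and small GECP growth, and found that most neighbors have GEPP growth near the smaller value. Edelman, Urschel and Zhu [6] showed how slight changes greatly reduce the growth of the extremal matrices. Together with the average-case theorems recalled in Section 2, these results show that large growth is fragile and occupies little volume.

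We reverse the local question of [13]. Starting from a typical matrix in either of the two ensembles sampled there, how small a neighborhood already contains large growth?

The answer is a sharp threshold at relative radius $n^{-2}$. Polynomially below this radius, every matrix in the neighborhood has the same pivot rows and asymptotically the same growth. Polynomially above it, the neighborhood contains a matrix with growth $\exp(n^\gamma)$ for some $\gamma>0$. For comparison, the relative distance to a singular matrix is of order $n^{-1}$ for a Gaussian matrix [5], and it is $1$ for an orthogonal matrix. A typical matrix is therefore much closer to a matrix with enormous growth than to a singular one.

### 1.1. Outline of paper

Section 2 reviews earlier work and collects the estimates we need along the elimination. Section 3 states the main results, Theorems 3.1 and 3.2, and the three ingredients of the construction. Their proofs are in Section 4. Appendix A proves the estimates of Section 2.

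### 1.2. Background and notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of a coordinate. Submatrices are written $A_{S,1:k}$, and $M^+$ is the pseudoinverse. A Ginibre matrix has independent standard normal entries, and the orthogonal QR factor of a square Ginibre matrix has law $\operatorname{Haar}\mathrm O(n)$. Standard Gaussian measure is denoted $\mathcal N$.

Let $\sigma_{(i)}(M)$ be the $i$th *smallest* singular value. If $M$ has no more rows than columns, put
$$\nu_\lambda(M)=\sum_i\frac{\lambda^2}{\sigma_{(i)}(M)^2+\lambda^2}.$$
Deleting rows or adding columns cannot decrease $\sigma_{(i)}(M)$ or increase $\nu_\lambda(M)$.

An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$. It holds *with overwhelming probability* if its probability is $1-n^{-\omega(1)}$. We write $X\prec Y$ if, for each fixed $\varepsilon>0$, $X\le n^\varepsilon Y$ with overwhelming probability, uniformly in all indices. Throughout, $n$ is large and $c,C$ are positive constants.

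We use four standard facts about a Ginibre matrix $G$ and a fixed matrix $M$ (see [4, 8, 17]).

* **(G1)** If $G$ has $s$ columns, then $\|MG\|\le\|M\|_F+(\sqrt s+t)\|M\|$ except with probability $e^{-t^2/2}$.
* **(G2)** If $G$ has $s$ columns and $M$ is invertible of order at least $r\ge4s$, then $\sigma_{(1)}(M^{-1}G)\ge\sqrt r/(4\sigma_{(r)}(M))$ except with probability $e^{-r/32}$.
* **(G3)** If $G$ is $p\times s$ with $p\ge s$, then $\mathbb P\big(\sigma_{(1)}(G)\le\theta(p-s+1)/\sqrt p\big)\le(e\theta)^{p-s+1}$.
* **(G4)** (Szarek) If $G$ is $s\times s$, then $\mathbb P(\sigma_{(i)}(G)\le\theta i/\sqrt s)\le(C\theta)^{ci^2}$. For $i\le s/2$, also $\mathbb P(\sigma_{(i)}(G)>Ci/\sqrt s)\le Ce^{-ci^2}$.

## 2. Large growth

The largest GEPP growth factor is $2^{n-1}$ [20], and Higham and Higham [9] classified the matrices attaining it. Orthogonal matrices can also have exponential growth [1, 13]. GECP growth is at most $n^{O(\log n)}$ [20], and Shah and Urschel [15] showed that it can indeed be quasi-polynomial.

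For Ginibre matrices, Trefethen and Schreiber [18] observed small growth, and Huang and Tikhomirov [10] proved a polynomial bound. Urschel [19] recently obtained $\rho\le n^{1/2+o(1)}$ with overwhelming probability. In the other direction, Spielman and Yu [16] proved
$$\mathbb P(\rho\ge t)\ge\exp\big(-710\log^2(t/\sqrt n)\log n\big)$$
for $t$ between $100\sqrt n\log n$ and an exponential in $n$. Combined with Gaussian isoperimetry, their bound puts superpolynomial growth within relative distance $n^{-1/2+o(1)}$ of a typical Ginibre matrix. We know of no earlier work that determines this distance.

### 2.1. Weighted pivoting

Let $A$ be an $n\times n$ Ginibre matrix with columns $g_1,\dots,g_n$, and let $V_k=\operatorname{span}(g_1,\dots,g_k)$. Suppose the first $k$ pivots lie in the rows $I_k$, and put $B_k=A_{I_k,1:k}$. Two kinds of vectors describe the state of the elimination.

* For $i\notin I_k$, let $y_i^k$ be the vector orthogonal to $V_k$, supported on $I_k\cup\{i\}$, whose $i$th coordinate is $1$. The active block has entries $\langle y_i^k,g_l\rangle$ for $l>k$.
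* Let $z^k$ be the vector supported on $\{1,\dots,k+1\}$, with coordinate $k+1$ equal to $1$, such that $Az^k$ vanishes on $I_k$. The active column at step $k+1$ is $Az^k$, and $(Az^k)_i=\langle y_i^k,g_{k+1}\rangle$.

If $p$ is the next pivot row, then
$$y_i^{k+1}=y_i^k-\frac{(Az^k)_i}{(Az^k)_p}\,y_p^k.\tag{2.1}$$
Suppose $\hat A=A+E$ has the same first $k$ pivot rows, and let $\hat z^k$ be its vector. Padding with zeros where needed,
$$\hat z^k=z^k-B_k^{-1}(E\hat z^k)_{I_k},\qquad(\hat A\hat z^k)_i=(Az^k)_i+\langle y_i^k,E\hat z^k\rangle.\tag{2.2}$$
The same formulas apply to the later columns of the active block.

Fix $\tau\in[0,1]$ and an integer $k_*\ge0$. A *seed* is a uniformly random $\xi\in\{0,1\}^n$ independent of $A$. The *weighted rule* performs GEPP for the first $k_*$ steps, and afterwards picks the row maximizing $(1+\tau\xi_i)|(Az^k)_i|$. Its multipliers are at most $2$ in modulus, and $\tau=0$ gives GEPP. Let $\mathcal F_k$ be generated by $\xi,g_1,\dots,g_k$.

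**Row deletion.** If a set $J$ misses $I_k$, then deleting the rows $J$ does not change the first $k$ pivots, and the run without $J$ is independent of $A_{J,:}$. Hence, at the price of a union bound over $J$, we may treat $A_{J,:}$ as a Ginibre matrix independent of $I_k$ and $A_{I_k,:}$. The same holds for two seeds when $J$ misses both pivot sets.

**Proposition 2.1.** *For the weighted rule, uniformly in $\tau$, $k_*$ and $k<n$:*

* *(a) $\sigma_{(i)}(B_k)\prec i/\sqrt k$.*
* *(b) $\nu_\lambda(A_{S,1:k})\prec1+|S\setminus I_k|^{2/3}+\lambda\sqrt n$, simultaneously for all $\lambda>0$ and all $S$ with $|S|\le k$.*
* *(c) $\|y_i^k\|\prec\sqrt n$. Consequently all active entries are $\prec\sqrt n$, and $\|A_{:,1:k}B_k^{-1}\|_F\prec\sqrt{n(n-k)}$.*
* *(d) For each $p\notin I_k$ there is an $\mathcal F_k$-measurable vector $v_p$ with $\|v_p\|\prec(k+1)^{-1/2}$ such that, with overwhelming probability, $\langle y_i^k,v_p\rangle=\mathbf 1_{i=p}+o(1)$ for all $i\notin I_k$.*

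For $\tau=0$, the bound on the active entries is Urschel's theorem [19]. Our proof of (b) and (c) uses the recursion over scales of [10, 19]. We include it because we need weights and nearby row sets.

The *gap* at step $k+1$ is the difference between the two largest of the numbers $|(Az^k)_i|$.

**Lemma 2.2.** *On an $\mathcal F_k$-measurable event of overwhelming probability, the conditional probability that this gap is at most $t$ does not exceed $t\,n^{1/2+o(1)}/(k+1)$.*

*Proof.* List the vectors $\pm y_i^k$ as $x_1,x_2,\dots$. By Proposition 2.1, their norms are $\prec\sqrt n$ and their mutual distances are $\succ\sqrt{k+1}$. Put $g=g_{k+1}$, and let $p_j$ be the probability weights proportional to $e^{\langle x_j,g\rangle/t}$. Gaussian integration by parts gives
$$\frac1{2t}\,\mathbb E\sum_{i,j}p_ip_j\|x_i-x_j\|^2=\mathbb E\sum_jp_j\langle x_j,g\rangle\le\mathbb E\max_j\langle x_j,g\rangle\le n^{1/2+o(1)}.$$
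When the gap is at most $t$, we have $\sum_{i\ne j}p_ip_j\ge1-\max_jp_j\ge1/4$. ∎

## 3. GEPP growth factors in small neighborhoods

### 3.1. The distance to large growth

**Theorem 3.1.** *Fix $\beta>0$, and let $A$ be an $n\times n$ Ginibre or Haar orthogonal matrix. W.h.p., every $\hat A$ with $\|\hat A-A\|\le n^{-2-\beta}\|A\|$ has the same sequence of GEPP pivot rows as $A$, and*
$$\rho(\hat A)=(1+o(1))\rho(A)\le n^{1+o(1)}.$$

For $0<\beta<2$, put $\kappa(\beta)=\max\{\min(\beta,1)/3,\ \beta-1\}$.

**Theorem 3.2.** *Fix $0<\beta<2$ and $0<\gamma<\kappa(\beta)$, and let $A$ be an $n\times n$ Ginibre or Haar orthogonal matrix. W.h.p. there is a nonsingular $\hat A$ with*
$$\|\hat A-A\|\le n^{-2+\beta}\|A\|\qquad\text{and}\qquad\rho(\hat A)\ge\exp(n^\gamma).$$
*In the Haar case, $\hat A$ can be taken orthogonal.*

Let $\operatorname{dist}_t(A)$ be the infimum of $\|\hat A-A\|/\|A\|$ over nonsingular $\hat A$ with $\rho(\hat A)\ge t$. The two theorems give the following at once.

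**Corollary 3.3.** *If $n^2\le t_n\le\exp(n^{o(1)})$, then in both ensembles*
$$\frac{\log\operatorname{dist}_{t_n}(A)}{\log n}\longrightarrow-2\quad\text{in probability}.$$
*In the Haar case this remains true when $\hat A$ is restricted to $\mathrm O(n)$.*

GECP growth is at most quasi-polynomial on every matrix. Thus the difference between GEPP and GECP growth, whose extreme values are studied in [13], is already stretched exponential somewhere within relative distance $n^{-2+\beta}$ of a typical matrix.

### 3.2. Many elimination paths near one matrix

The perturbations in Theorem 3.2 can be far too small to create growth directly. We use them to reverse near-ties between pivot candidates. This produces exponentially many elimination paths, whose vectors $y_i^k$ point in different directions.

**Proposition 3.4.** *Fix $0<\beta<2$, $0<\gamma'<\kappa(\beta)$ and a sufficiently small $\delta>0$. Put*
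$$T=n^{\gamma'},\qquad s_0=T/\log^3n,\qquad k_1=\lfloor2n/5\rfloor.$$
*For a Ginibre matrix $A$, w.h.p. there are at least $e^{s_0}/3$ matrices $\hat A_a\in\mathbb R^{n\times k_1}$, determined by $A_{:,1:k_1}$ and auxiliary randomness, with the following properties.*

* *(i) $\|\hat A_a-A_{:,1:k_1}\|\le n^{-3/2+\beta-\delta}$, and GEPP on $\hat A_a$ finds $k_1$ nonzero pivots, in a set of rows $I^a$.*
* *(ii) Let $\mathcal C_a=\{y:\ y^T\hat A_a=0,\ |\operatorname{supp}y\setminus I^a|\le s_0\}$. If $a\ne b$, $y\in\mathcal C_a$ and $y'\in\mathcal C_b$, then $\|y-y'\|\ge n^{-8\delta}\|y\|$.*

### 3.3. Selecting a path with large growth

The remaining columns of $A$ are still random. Each path will request particular values for a few coordinates of the next column. The next lemma says that, among so many separated paths, many receive what they requested.

**Lemma 3.5.** *Fix $\delta>0$. Let $n^\delta\le\Lambda\le n$, $0<\theta<1$ and $3q\log n/\theta\le\Lambda$. Let $(Y_a)_{a\in\mathcal A}$ be $q$-dimensional subspaces of $\mathbb R^n$ with orthogonal projections $\Pi_a$. Assume that $|\mathcal A|\ge e^{\Lambda^{25}}$, and that $\|y-y'\|\ge\theta\|y\|$ whenever $y\in Y_a$, $y'\in Y_b$ and $a\ne b$.*

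*Then there are $\Gamma\subset\mathcal A$ with $|\Gamma|\ge e^{-\Lambda^{24}}|\mathcal A|$ and $q$-dimensional subspaces $Z_a$, $a\in\Gamma$, satisfying $\|\Pi_av\|\ge\theta\|v\|/3$ on $Z_a$, for which the following holds.*

*Take $\Gamma'\subset\Gamma$ with $|\Gamma'|\ge e^{-\Lambda^5}|\Gamma|$. For each $a\in\Gamma'$ fix $v_a\in Z_a$ with $\|v_a\|\le\Lambda$, and a set $\mathcal X_a$ of at most $n$ vectors. If $g$ is standard Gaussian, then with probability at least $1-n^{-2}$, at least $e^{-\Lambda^4}|\Gamma'|$ indices $a\in\Gamma'$ satisfy*
$$\|\Pi_a(g-v_a)\|\le n^{-10},\qquad|\langle x,g-v_a\rangle|\le\theta^{-1}\log n\,\|x\|\quad(x\in\mathcal X_a).\tag{3.1}$$

The last ingredient is deterministic, and it tells a path what to request. A GEPP step with active column $x$ and pivot row $p$ acts on $\mathbb R^n$ by $u\mapsto u-u_px/x_p$. This map keeps used rows as zero coordinates and has norm at most $2$ on $\ell_\infty$.

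**Lemma 3.6.** *Fix $\delta>0$. There is $\epsilon>0$ such that the following holds for large $n$. Let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension at least $n^\delta$, and let $\|u\|_\infty=1$. We name four columns in turn, each of the form $\alpha u+f$ with $|\alpha|\le1$, $f\in\mathcal U$ and $\|f\|_\infty\le1$. Each receives an arbitrary error of sup norm at most $\epsilon$, revealed before the next column is named.*

*The columns can be named so that GEPP on them finds four nonzero pivots and maps $u$ to a vector of sup norm at least $3/2$.*

Spielman and Yu [16] also build growth by enlarging the norm of the elimination operator step by step. They constrain whole active columns near the end of the elimination, whereas Lemma 3.6 needs only a subspace of dimension $n^\delta$.

### 3.4. Discussion

The threshold exponent $-2$ is sharp, and $\kappa(\beta)\to1$ as $\beta\to2$, which matches the exponent in the bound $2^{n-1}$. We do not claim that $\kappa(\beta)$ is optimal in between. A count of near-ties suggests that the true exponent is $\min(\beta,1)$, but we prove neither inequality. Rounding errors are not chosen adversarially, so Theorem 3.2 does not say that floating-point GEPP fails on random matrices.

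## 4. Proofs of results in Section 3

### 4.1. Proof of Theorem 3.1

Take $\tau=0$ and write $m=n-k$. First let $A$ be Ginibre. Since $\|A\|\le3\sqrt n$ w.h.p., it suffices to treat $\hat A=A+E$ with $\|E\|\le3n^{-3/2-\beta}$.

By (G3), w.h.p. $\|A_{:,1:k}^+\|\le n^{1/2+\beta/4}/m$ for all $k<n$. Proposition 2.1(c) then gives
$$\|B_k^{-1}\|_F\le n^{1+\beta/4+o(1)}/\sqrt m.$$
By (G1), the same bound holds for $\|z^k\|$ and for the corresponding vectors of later columns.

Suppose the first $k$ pivot rows of $A$ and $\hat A$ agree. Since $\|B_k^{-1}\|\|E\|\le1/2$, formula (2.2) gives $\|\hat z^k\|\le2\|z^k\|$. Each active entry therefore changes by at most $n^{-3\beta/4+o(1)}/\sqrt m$. By Lemma 2.2, the probability that some step has gap below $n^{-\beta/2}/\sqrt m$ is at most
$$o(1)+n^{1/2-\beta/2+o(1)}\sum_{k<n}\frac1{(k+1)\sqrt{n-k}}=o(1).$$
By induction all pivot rows agree. Active entries change by $o(1)$ and $\max|A_{ij}|\ge1$ w.h.p., so $\rho(\hat A)/\rho(A)=1+o(1)$. Proposition 2.1(c) gives $\rho(A)\prec\sqrt n$.

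For the Haar case write $A=QR$. Right multiplication by an invertible upper triangular matrix changes neither the pivot rows nor the vectors $y_i^k$. If $\|E\|\le n^{-2-\beta}$, then $(Q+E)R=A+ER$ is covered above, so $Q+E$ and $Q$ have the same pivot rows. Moreover $\|Q_{I_k,1:k}^{-1}\|=\|A_{:,1:k}B_k^{-1}\|\prec n$. By (2.2), the active entries change by at most $n^{-1/2-\beta+o(1)}$. These entries are $\prec\sqrt n$, and $\max|Q_{ij}|\ge n^{-1/2}$. Both remaining claims follow. ∎

### 4.2. Proof of Proposition 3.4

Put $\tau=T/n$. There are two cases.

* In *Case I*, $\gamma'<\min(\beta,1)/3$. Take $k_*=\lfloor n/5\rfloor$ and $3\gamma'+5\delta<\min(\beta,1)$.
* In *Case II*, which is the remaining case, $\gamma'<\beta-1$ and we take $k_*=0$.

Run the weighted rule for $k_1$ steps. Only the first $k_1$ columns of $A$ are used.

**Step 1: a weighted path is the GEPP path of a nearby matrix.** In Case II take $\hat A=D_\xi A$, where $D_\xi=\operatorname{diag}(1+\tau\xi_i)$. This satisfies (i) for small $\delta$.

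Consider Case I. Put $w=\lfloor n^{1-3\delta}/T^2\rfloor$, so that $n^{1/4}\le w=o(n)$ for small $\delta$. Call a step in $[n/10,k_1]$ *close* if its gap is at most $\tau n^{1/2+\delta}$. By Lemma 2.2, each step is close with conditional probability at most $\tau n^{\delta+o(1)}$. Since $nw\tau^2n^{2\delta}\le n^{-\delta}$, w.h.p. no two close steps are within $3w$ of each other. Likewise, w.h.p. none is within $3w$ of $k_1$.

A *flip* is a step at which the weighted rule does not take the largest entry. Its gap is $\prec\tau\sqrt n$, so every flip is close. Let step $k+1$ be a flip with pivot row $p$. Its *window* is $P\cup P'$, where
$$P=\{k-w+1,\dots,k+1\},\qquad P'=\{k+2,\dots,k+w+1\}.$$
The windows of different flips are disjoint. We claim that
$$\|z^k_P\|\succ\sqrt w,\qquad\|z^l_{P\cup P'}\|\prec\sqrt w\quad(l+1\in P\cup P').\tag{4.1}$$
These bounds will be proved for all deterministic $k$ and $l$ in the relevant range.

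For the first bound, condition on $\mathcal F_{k-w}$. Apply Lemma A.1 to the vectors $y_j^{k-w}$ and the next $w$ columns and pivots. The vector $Az^k$ is orthogonal to $y_j^{k-w}$ for $j\in I_k\setminus I_{k-w}$. Hence $H_wz^k_{P\setminus\{k+1\}}$ is a standard Gaussian vector independent of $H_w$. Now (G2) with $r=\lceil\log^2n\rceil$ gives the bound.

For the second bound, note that (G3) and Proposition 2.1(c) give $\|B_l^{-1}\|_F\prec\sqrt n$ for $l\le n/2$, and so $\|z^l\|\prec\sqrt n$. The first $k-w$ coordinates of $z^l$ equal $-B_{k-w}^{-1}Gz^l_{P\cup P'}$, where $G=A_{I_{k-w},P\cup P'}$ is Ginibre and independent of $B_{k-w}$. By (G2) with $r=12w$ and Proposition 2.1(a), $\|z^l\|\succ\sqrt{n/w}\,\|z^l_{P\cup P'}\|$. This proves (4.1).

With $v_p$ from Proposition 2.1(d), define vectors supported on $P'$ and $P$ respectively, and a scalar, by
$$x=\frac{A_{:,P'}^Tv_p}{w},\qquad\zeta=\frac{z^k_P}{\|z_P^k\|^2},\qquad\alpha=3\tau(Az^k)_p.$$
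Then $\|x\|\prec(nw)^{-1/2}$, $\|\zeta\|\prec w^{-1/2}$ and $|\alpha|\prec\tau\sqrt n$. Thus $X=\alpha x\zeta^T$ has norm $\prec\tau/w$.

The columns in $P'$ are independent of $\mathcal F_k$. Concentration of Gaussian inner products therefore gives
$$\langle y_i^k,Ax\rangle=\langle y_i^k,v_p\rangle+o(1)=\mathbf 1_{i=p}+o(1).$$
For every step $l+1$ in the window, Proposition 2.1(c) and (4.1) give $|\langle y_i^l,Ax\rangle|\prec1$ and $|\langle\zeta,z^l\rangle|\prec1$.

Apply (2.2) with $E=AX$. Since $\|B_l^{-1}\|\|E\|\prec n\tau/w$, which is polynomially small, we have $\langle\zeta,\hat z^l\rangle=(1+o(1))\langle\zeta,z^l\rangle$. As long as the earlier pivots agree, the active column at step $l+1$ has entries
$$(Az^l)_i+(1+o(1))\,\alpha\,\langle y_i^l,Ax\rangle\langle\zeta,z^l\rangle.$$
At the flip, the modulus of entry $p$ grows by the factor $1+(3+o(1))\tau$. All other entries have modulus at most $(1+(1+o(1))\tau)|(Az^k)_p|$, so GEPP chooses $p$. The other steps in the window are not close, and their entries change by $\prec\tau\sqrt n$. Their pivots are therefore retained.

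Now let $\hat A=A(\mathbf I+\sum X)$, where the sum is over all flips. The matrix $\sum X$ is block diagonal along the windows, so
$$\|\hat A-A\|\prec\sqrt n\,\tau/w\prec n^{-3/2+3\gamma'+3\delta},$$
which gives (i). Given $I_l$, the active column at step $l+1$ is determined up to scale by the span of the first $l+1$ columns. Outside the windows that span is $V_{l+1}$. Inside a window it depends only on that window's $X$. Hence GEPP on $\hat A$ follows the weighted path, and the first $k_1$ columns of $\hat A$ span $V_{k_1}$.

**Step 2: different seeds give different pivot sets.** Write $a_i$ for row $i$ of $A$, and $p_{l+1}$ for the pivot row at step $l+1$. Define the symmetric convex sets
$$K_0=\{a:|\langle a,z^l\rangle|\le|\langle a_{p_{l+1}},z^l\rangle|\text{ for }l<k_*\},$$
$$K_1=\{a:|\langle a,z^l\rangle|\le(1+\tau\xi_{p_{l+1}})|\langle a_{p_{l+1}},z^l\rangle|\text{ for }k_*\le l<k_1\}.$$
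As in [10], condition on the pivot rows and their seed bits. The other pairs $(a_i,\xi_i)$ are then independent, each conditioned on $a_i\in K_0$ and $(1+\tau\xi_i)a_i\in K_1$.

The same description holds after any number of steps. Step $l+1$ multiplies the measure of the allowed region by the maximum of $n-l$ independent uniform variables. After $l\le k_1$ steps that measure is therefore $1-l/n+o(1)$ w.h.p.

Put $\phi(t)=\mathcal N(K_0\cap tK_1)$ and $t_0=1/(1+\tau)$. We obtain, w.h.p.,
$$\mathcal N(K_0)\ge0.79,\qquad\tfrac12\big(\phi(1)+\phi(t_0)\big)=\tfrac35+o(1).$$
In particular, $\mathcal N(K_1)\ge\phi(1)\ge0.59$ and $\phi(t_0)\le0.61$.

Borell's lemma [2] says that a symmetric convex set $K$ of measure $\mu>1/2$ satisfies $1-\mathcal N(tK)\le((1-\mu)/\mu)^{(t+1)/2}$ for $t\ge1$. Hence $\phi(C)\ge0.78$. The function $\log\phi$ is concave by Prékopa's theorem [14]. Comparing its slopes on $[t_0,1]$ and $[t_0,C]$ gives $\phi(1)-\phi(t_0)\ge c\tau$.

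Call a non-pivot row *marginal* if $a_i\in K_0\cap K_1$ and $(1+\tau)a_i\notin K_1$. By the conditional independence above, w.h.p. there are at least $cT$ marginal rows.

Now fix $A$ and a set $I$. On the event $I_{k_1}=I$, the sets $K_0$ and $K_1$ are functions of $\xi_I$, and every marginal row must have $\xi_i=0$. Therefore
$$\mathbb P_\xi\big(I_{k_1}=I,\text{ with at least }cT\text{ marginal rows}\big)\le2^{-cT}.$$
Put $d_0=T/\log^2n$ and sum over the at most $n^{2d_0+2}$ sets near a given one. For two independent seeds, the probability that both have $cT$ marginal rows while $|I_{k_1}\setminus I'_{k_1}|<d_0$ is at most $e^{-c'T}$.

**Step 3: different pivot sets give separated cones.** Put $\theta=n^{-\delta}$. Consider integers $s$ and $d$ with $d\ge d_0/2$, $\delta d/100\le s\le\delta d/40$ and $d\le n$. Set $k=k_1-s$ and $\lambda=\theta d/\sqrt n$. For one seed, the following hold with overwhelming probability for all such $s$ and $d$.

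* **(R1)** If $|S|\le k$ and $|S\setminus I_k|\le d$, then $\nu_\lambda(A_{S,1:k})\le s/4$.
* **(R2)** Let $J$ miss $I_k$, with $|J|\le2d$. Every $z\perp V_k$ supported on $I_k\cup J$ satisfies $\|z\|\ge\theta\sqrt{n/d}\,\|z_J\|$.
* **(R3)** Write $\Phi_S=\lambda^2(A_{S,1:k_1}^TA_{S,1:k_1}+\lambda^2\mathbf I)^{-1}$. For $S_0\subset I_k$ with $|S_0|=k-d$, and $J$ as in (R2), we have $\|\Phi_{S_0}^{1/2}A_{J,1:k_1}^T\|\le\sqrt d\log n$.

Property (R1) is Proposition 2.1(b). For (R2), use $z_{I_k}=-B_k^{-T}A_{J,1:k}^Tz_J$, row deletion, Proposition 2.1(a), and (G2) with $r=\lceil d\log^2n\rceil$. If $r>k$, then (R2) is trivial. For (R3), property (R1) gives $\operatorname{tr}\Phi_{S_0}\le3d$. The failure probability in (G1) is then $e^{-cd\log^2n}$, which beats the $n^{O(d)}$ choices of $S_0$ and $J$.

For two seeds write $I=I_k$ and $I'=I'_k$, and suppose $|I\setminus I'|=d$. At most $4^d$ sets $S$ satisfy $I\cap I'\subset S\subset I\cup I'$ and $|S|\le k-d/2$. For each of them put $M_S=A_{S,1:k_1}$. Let $N_S$ be an orthonormal basis of its kernel, which has dimension at least $d/2$. Except with probability $e^{-d}$, all these sets satisfy the following.

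* **(P1)** If $\nu_\lambda(A_{S,1:k})\le s/4$, then $\sigma_{(1)}(M_S)\ge\theta^3\lambda$.
* **(P2)** If $J_0$ misses $I\cup I'$ and $1\le|J_0|\le2s$, then $\sigma_{(1)}(N_S^TA_{J_0,1:k_1}^T)\ge\theta\sqrt d/4$.

Indeed, Lemma A.2, applied conditionally on $g_1,\dots,g_k$ and the seeds, bounds the failure probability of (P1) by $2\cdot4^d(e\theta)^{s/2}$. Row deletion and (G3) bound that of (P2) by $4^dn^{2s}(e\theta)^{d/4}$.

Suppose now that $d_1=|I_{k_1}\setminus I'_{k_1}|\ge d_0$, and that all the properties above hold. Take $s=\lfloor\delta d_1/50\rfloor$. Then $d=|I\setminus I'|$ is within $s$ of $d_1$, the pair $(s,d)$ is admissible, and $s\ge s_0$.

Let $y,y'\perp V_{k_1}$ be supported on $I_{k_1}$ and $I'_{k_1}$ respectively, apart from at most $s_0$ rows each. They are then supported on disjoint unions $I\cup J$ and $I'\cup J'$ with $|J|,|J'|\le2s$. Split $I\cup J$ into
$$\Delta=I\setminus(I'\cup J'),\qquad J_0=J\setminus I',\qquad S=(I\cup J)\setminus(\Delta\cup J_0).$$
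The set $S$ is one of those considered above, and $y'$ vanishes on $\Delta$. We have
$$M_S^Ty_S+A_{J_0,1:k_1}^Ty_{J_0}+A_{\Delta,1:k_1}^Ty_\Delta=0.\tag{4.2}$$
By (R1) and (P1), in the positive semidefinite order,
$$N_SN_S^T\preceq\Phi_S\preceq\Phi_{I\cap I'},\qquad M_S^+M_S^{+T}\preceq2\theta^{-6}\lambda^{-2}\Phi_S.$$
The set $\Delta\cup J_0$ misses $I'$, so (R3) for the second seed applies to it. Multiplying (4.2) by $N_S^T$ and using (P2) gives $\|y_{J_0}\|\le4\theta^{-1}\log n\,\|y_\Delta\|$. Multiplying instead by $M_S^{+T}$ gives
$$\|y_S\|\le2\theta^{-4}\sqrt{n/d}\,\log n\,\|y_{\Delta\cup J_0}\|.$$
Thus $\|y\|\le\theta^{-6}\sqrt{n/d}\,\|y_\Delta\|$. Finally, (R2) for the second seed, applied to $y-y'$, yields
$$\|y-y'\|\ge\theta\sqrt{n/d}\,\|y_\Delta\|\ge\theta^7\|y\|.\tag{4.3}$$

**Step 4: conclusion.** Sample $\lceil e^{s_0}\rceil$ independent seeds. By Markov's inequality, w.h.p. at least half of them satisfy Step 1, have $cT$ marginal rows, and satisfy (R1)–(R3). The exceptional probabilities for pairs in Steps 2 and 3 are $e^{-\Omega(d_0)}$, and $s_0=o(d_0)$. So w.h.p. (4.3) holds for every pair of these seeds.

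In Case I this is (ii), because $\hat A_a$ has column span $V_{k_1}$. In Case II, $y\in\mathcal C_a$ implies $D_\xi y\perp V_{k_1}$, and $\|D_\xi y-y\|\le\tau\|y\|$. For small $\delta$ we have $\tau=o(\theta^7)$, and (ii) follows again. ∎

### 4.3. Proof of Lemma 3.5

We first remove the directions that many of the subspaces share, by an energy increment argument. Start with $V=\{0\}$ and the whole family, and write $P_V$ for the orthogonal projection onto $V$. Call $a$ and $b$ *linked* if $\|\Pi_aP_{V^\perp}\Pi_b\|>\Lambda^{-8}$.

Suppose some $a$ is linked to more than a fraction $e^{-\Lambda^6}$ of the current family. Keep only those members, and replace $V$ by $V+Y_a$. This raises $\operatorname{tr}(P_V\Pi_b)$ by at least $\Lambda^{-16}$ for each retained $b$. That trace is at most $q$, so the process stops after at most $\Lambda^{17}$ rounds. At that point $\dim V\le\Lambda^{18}$, and at least a fraction $e^{-\Lambda^{23}}$ of $\mathcal A$ remains.

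Discard every $a$ for which some unit vector of $Y_a$ lies within $\theta/3$ of $V$. The projections of these unit vectors are $\theta/3$-separated in the unit ball of $V$. Hence at most $(7/\theta)^{\dim V}\le e^{\Lambda^{19}}$ indices are discarded, which is less than half of those remaining.

Call the rest $\Gamma$, and set $Z_a=P_{V^\perp}Y_a$. The map $\Pi_a:Z_a\to Y_a$ has an inverse $\Theta_a$ of norm at most $3/\theta$. If $U_a$ is an orthonormal basis of $Z_a$, then unlinked pairs satisfy $\|U_a^TU_b\|\le\Lambda^{-6}$. Every $a\in\Gamma$ is linked to itself.

Write $g_V=P_Vg$ and $\eta_a=U_a^Tg$. Define
$$c_a=U_a^T(v_a-\Theta_a\Pi_ag_V)\quad\text{if }\|\Pi_ag_V\|\le\theta\Lambda/3,$$
and $c_a=0$ otherwise. Then $\|c_a\|\le2\Lambda$. Let $f_a$ be the indicator of $\|\eta_a-c_a\|\le n^{-10}$, divided by the conditional probability of that event given $g_V$. Then $\mathbb E[f_a\mid g_V]=1$ and $f_a\le e^{\Lambda^3}$.

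Under the measure $f_a\,d\mathcal N$, both $g_V$ and the component $g_0$ of $g$ orthogonal to $V+Z_a$ keep their Gaussian law. With overwhelming probability under this measure, the first definition of $c_a$ applies and
$$g-v_a=(\mathbf I-\Theta_a\Pi_a)g_V+g_0+U_a(\eta_a-c_a).$$
The projection $\Pi_a$ annihilates the first two terms, and their sum is Gaussian with covariance at most $17\theta^{-2}\mathbf I$. Consequently
$$\mathbb E\big[f_a\mathbf 1\{(3.1)\text{ fails for }a\}\big]=n^{-\omega(1)}.\tag{4.4}$$

Let $\bar f$ be the average of $f_a$ over $\Gamma'$, and put $h=\lceil2/\delta\rceil$. We bound $\mathbb E(\bar f-1)^{2h}$ conditionally on $g_V$ by expanding it over tuples $(a_1,\dots,a_{2h})$. Tuples containing a linked pair have proportion at most $8h^2e^{\Lambda^5-\Lambda^6}$, and each contributes at most $e^{2h\Lambda^3}$.

For any other tuple, let $M(t)$, $t\in\mathbb C^{2h}$, have zero diagonal blocks and off-diagonal blocks $t_it_jU_{a_i}^TU_{a_j}$. Define
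$$\Psi(t)=\int\det(\mathbf I+M(t))^{-1/2}\exp\Big(\tfrac12\eta^T\big(\mathbf I-(\mathbf I+M(t))^{-1}\big)\eta\Big)\prod_if_{a_i}(\eta_i)\,d\mathcal N(\eta_i).$$
For $S\subset\{1,\dots,2h\}$, the formula for the Gaussian density gives $\Psi(\mathbf 1_S)=\mathbb E\prod_{i\in S}f_{a_i}$.

On the polydisc $|t_i|\le\Lambda$ we have $\|M(t)\|\le2h\Lambda^{-4}$, while $\|\eta\|^2\le18h\Lambda^2$ on the support of the integral. So $\Psi$ is analytic and bounded by $2$ there. Now
$$\mathbb E\prod_i(f_{a_i}-1)=\sum_S(-1)^{|S|}\Psi(\mathbf 1_S),$$
and the right side is the sum of those Taylor coefficients of $\Psi$ in which every variable occurs. Cauchy's estimates bound it by $2(\Lambda-1)^{-2h}=O(n^{-4})$.

Thus $\bar f\ge1/2$ except with probability $O(n^{-4})$. By (4.4), with overwhelming probability the indices failing (3.1) contribute at most $1/4$ to $\bar f$. At least $e^{-\Lambda^3}|\Gamma'|/4$ indices therefore satisfy (3.1). ∎

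### 4.4. Proof of Lemma 3.6

Choose $i_0$ with $|u(i_0)|=1$, and let $\mathcal U_0=\{f\in\mathcal U:f(i_0)=0\}$. Let $\epsilon$ be a small constant and $t=\lceil\epsilon^{-5}\rceil$. We first find $f_1,\dots,f_t\in\mathcal U_0$ and coordinates $i_1,\dots,i_t$ such that
$$\sum_j|f_j(i)|\le1\ \text{ for all }i,\qquad|f_j(i_j)|\ge1-\epsilon.\tag{4.5}$$
The existence of such copies of $\ell_\infty^t$ is known [3, 7], and we give a short argument.

Put $h=\lceil2/\delta\rceil$ and $t'=t^L$, where $(1-\epsilon)^L(h+1)<1$. By John's theorem, $\mathcal U_0$ has an inner product in which $f(i)=\langle f,\varphi_i\rangle$ with $\|\varphi_i\|\le1$, and some probability measure on the unit vectors among the $\varphi_i$ has second moment $\mathbf I/\dim\mathcal U_0$.

Draw $t'$ vectors $f_j$ independently from this measure. Each has sup norm $1$, and $\mathbb P(|f_j(i)|\ge1/t')\le t'^2/\dim\mathcal U_0$ for each $i$. By a union bound, w.h.p. no coordinate $i$ has $h$ such indices $j$. Then $\sum_j|f_j|\le h+1$ at every coordinate.

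Now use James's blocking argument [11]. Split the vectors into groups of $t$. If some group has $\sum|f_j|\le1/(1-\epsilon)$ at every coordinate, rescaling it gives (4.5). Otherwise replace each group by $1-\epsilon$ times a signed sum of its members, chosen so that the result has sup norm at least $1$. This multiplies the bound $h+1$ by $1-\epsilon$, so it cannot happen $L$ times.

We now name the columns. After each step, with pivot row $p$, retain only the fraction $\epsilon$ of the vectors still in use that have the smallest $|f_j(p)|$. The retained values sum to at most $\epsilon$. Hence the eliminations change any combination of retained vectors, with coefficients at most $1$ in modulus, by $O(\epsilon)$ in sup norm.

Let $\tilde u$ be the current image of $u$. Before each step, change the signs of coordinates and of the $f_j$ so that $f_j(i_j)>0$ and $\tilde u(i_j)\ge0$.

The first column is $u-\frac12\sum_j\varsigma_jf_j$, with signs $\varsigma_j$ as balanced as possible. Call its perturbed version $x$. Then $|x(i_0)|\ge1-\epsilon$ and $\|x-u\|_\infty\le\frac12+\epsilon$, so $\mu=u(p)/x(p)$ lies in $[\frac12-O(\epsilon),\frac32+O(\epsilon)]$. After this step,
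$$\tilde u(i_j)=(1-\mu)u(i_j)+\tfrac12\mu\varsigma_j+O(\epsilon).$$
Keep the indices with $\varsigma_j(1-\mu)\ge0$, which are about half of them or more, and then apply the retention rule. For these indices, $|\tilde u(i_j)|\ge\frac14-O(\epsilon)$.

Suppose next that $\tilde u(i_j)\ge b\ge1/5$ for all retained $j$, relabeled $1,2,\dots$. Name the column $f_1-\sum_{j>1}f_j+\sqrt\epsilon\,u$. The active column is then
$$x=f_1-\sum_{j>1}f_j+\sqrt\epsilon\,\tilde u+O(\epsilon).$$
Let $p$ be its pivot row and $\varsigma=\operatorname{sgn}x(p)$. Comparing with row $i_1$ gives
$$1+\sqrt\epsilon\,b-O(\epsilon)\le|x(p)|\le1+\sqrt\epsilon\,\varsigma\tilde u(p)+O(\epsilon),$$
so $\varsigma\tilde u(p)\ge b-O(\sqrt\epsilon)$. For $j>1$ we have $x(i_j)/|x(p)|=-1+O(\sqrt\epsilon)$. The new value at $i_j$ is therefore at least $2b-O(\sqrt\epsilon)$.

Three such steps give a coordinate of size $2-O(\sqrt\epsilon)\ge3/2$. ∎

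### 4.5. Proof of Theorem 3.2

Let $A$ be Ginibre. Choose $\gamma<\gamma'<\kappa(\beta)$, and then $\delta$ small enough for Proposition 3.4 and so that $\gamma+2500\delta<\gamma'$. Put
$$\theta=n^{-8\delta},\quad q=\lceil3n^\delta\rceil,\quad\Lambda=n^{100\delta},\quad b=4\lceil\log_{3/2}(12q/\theta)\rceil,\quad j=\lceil2n^\gamma\rceil.$$
Then $2^b\le n^{64\delta}$ and $jb+q\le s_0$.

We extend the matrices $\hat A_a$ of Proposition 3.4 by $j$ blocks of $b$ columns, discarding some indices $a$ at each step. Each appended column will be within $n^{-10}$ of the corresponding column of $A$.

**The start of a block.** Fix a surviving $a$ and drop it from the notation. Let $y_i$ be the current vectors of its matrix, and put $M=\max_i\|y_i\|$. Define $\mathcal Ev=(\langle y_i,v\rangle)_i$, with zeros in the used rows.

Choose $q$ of the $y_i$ spanning the largest volume. Let $Y$ be their span, $\Pi$ the projection onto $Y$, and $\mu=\max_i\operatorname{dist}(y_i,Y)$, so that $0<\mu\le M$. Maximality has two consequences.

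* Each chosen vector is at distance at least $\mu$ from the span of the other chosen vectors. Hence $\|\mathcal Ev\|_\infty\ge\mu\|\Pi v\|/q$ for all $v$.
* Every $\Pi y_i$ is a combination of the chosen vectors with coefficients at most $1$ in modulus. Hence some chosen vector has norm at least $M/(q+1)$.

Since $Y\subset\mathcal C_a$, Lemma 3.5 applies to the family of these spaces. Pass to $\Gamma$, and let $Z=Z_a$. We obtain
$$\|\mathcal Ev\|_\infty\ge\frac{\theta\mu}{3q}\|v\|\quad(v\in Z),\tag{4.6}$$
and a unit vector $v_0\in Z$ with $\|\mathcal Ev_0\|_\infty\ge\theta M/(6q)$.

**The steps of a block.** Divide the block into rounds of four steps. At the start of a round, let $\mathcal E'$ be $\mathcal E$ followed by the eliminations performed so far in this block. Apply Lemma 3.6 with
$$u=\frac{\mathcal E'v_0}{\|\mathcal E'v_0\|_\infty},\qquad\mathcal U=\{\mathcal Ev:\ v\in Z,\ \mathcal Ev\text{ vanishes on this block's pivot rows so far}\}.$$
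The space $\mathcal U$ has dimension at least $q-b\ge n^\delta$, and those eliminations fix its elements. Inductively, $\|\mathcal E'v_0\|_\infty\ge\|\mathcal Ev_0\|_\infty$. By (4.6), each column named by the lemma equals $\mathcal E'v^\circ$ for some $v^\circ\in Z$ with $\|v^\circ\|\le9q/(\theta\mu)$.

Request the vector $v=\omega v^\circ$, where $\omega=2^b\mu\log n/(\theta\epsilon)$. It satisfies $\|v\|\le\Lambda$. Take $\mathcal X_a=\{(\mathbf I-\Pi)y_i\}$, reveal the next column $g$ of $A$, and keep the indices that satisfy (3.1). For each of them append the column
$$\hat g=g-\Pi(g-v)=v+(\mathbf I-\Pi)(g-v).$$
Then $\|\hat g-g\|\le n^{-10}$ and $\|\mathcal E(\hat g-v)\|_\infty\le\mu\log n/\theta$. Each elimination at most doubles this error. Thus $\mathcal E'\hat g/\omega$ is within $\epsilon$ of the named column, as Lemma 3.6 requires.

Every round multiplies $\|\mathcal E'v_0\|_\infty$ by at least $3/2$. By the choice of $b$, this norm is at least $2M$ at the end of the block. So each block at least doubles $\max_i\|y_i\|$.

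**Survival.** Each new column of $A$ is independent of the requests made for it. By Lemma 3.5, except with total probability $jb\,n^{-2}=o(1)$, each block keeps at least a fraction $e^{-\Lambda^{24}-b\Lambda^4}\ge e^{-\Lambda^{25}}$ of the indices. Since $b\le\Lambda$ and $j\Lambda^{25}=o(s_0)$, the size hypotheses of that lemma hold throughout, and some index survives.

Completing its matrix with the remaining columns of $A$ gives a matrix $\tilde A$. It differs from $A$ only in the first $k=k_1+jb<n/2$ columns, and it satisfies
$$\|\tilde A-A\|\le2n^{-3/2+\beta-\delta},\qquad\|y_i^k\|\ge2^j\ \text{ for some }i.$$

**The Ginibre case.** Add $\pm n^{-10}y_i^k/\|y_i^k\|$ to column $k+1$, with the sign chosen to make $|\langle y_i^k,\cdot\rangle|$ at least $n^{-10}2^j$. Perturb the later columns arbitrarily little to make the matrix nonsingular. The result has growth at least $n^{-11}2^j\ge\exp(n^\gamma)$. Since $\|A\|\ge\sqrt n$ w.h.p., it lies within the required distance.

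**The Haar case.** Write $A=QR$. Let $E$ consist of the first $k$ columns of $(\tilde A-A)R^{-1}$, padded with zeros. Since $\|R_{1:k,1:k}^{-1}\|\le C/\sqrt n$ by (G3), we have $\|E\|\le Cn^{-2+\beta-\delta}$.

For $0\le t\le1$, let $Q+tE=Q_tR_t$ be the QR factorization. The skew-symmetric matrix $Q_t^T\dot Q_t$ has the same strictly lower triangular part as $Q_t^TER_t^{-1}$. Triangular truncation has norm $O(\log n)$ in the spectral norm [12], so
$$\|Q_1-Q\|\le C\log n\,\|E\|\le n^{-2+\beta}.$$
The first $k$ columns of $Q_1$ and of $\tilde A$ differ by an invertible upper triangular factor. These two matrices therefore have the same first $k$ pivot rows and the same vectors $y_i^k$. Row $i$ of the active block of $Q_1$ has norm $\|y_i^k\|\ge2^j$, while the entries of $Q_1$ are at most $1$ in modulus. Hence $\rho(Q_1)\ge2^j/\sqrt n\ge\exp(n^\gamma)$. ∎

## Appendix A. Singular values of pivot blocks

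Let $M$ be a fixed $t\times(t-s)$ matrix of full rank, with diagonal matrix of singular values $\Sigma$. Let $G$ be a $t\times s$ Ginibre matrix. Then $[M\ G]$ is orthogonally equivalent to
$$\begin{bmatrix}\Sigma&G_1\\0&G_0\end{bmatrix},\quad\text{whose inverse is}\quad\begin{bmatrix}\Sigma^{-1}&-\Sigma^{-1}G_1G_0^{-1}\\0&G_0^{-1}\end{bmatrix},$$
with $G_0$ and $G_1$ Ginibre. For $i\le s$ it follows that
$$\frac{\sigma_{(1)}(\Sigma^{-1}G_1)}{\sigma_{(i)}(G_0)}\le\frac1{\sigma_{(i)}([M\ G])}\le\|\Sigma^{-1}\|+\frac{1+\|\Sigma^{-1}G_1\|}{\sigma_{(i)}(G_0)},\tag{A.1}$$
where the left inequality assumes $t\ge2s$.

**Lemma A.1.** *Let $(v_j)$ be fixed linearly independent vectors in $\mathbb R^n$, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors. Let $J_1\subset J_2\subset\cdots$ be index sets with $|J_t|=t$, where $J_t$ is determined by $g_1,\dots,g_t$. Let $H_t$ be the $t\times t$ matrix of the projections of $g_1,\dots,g_t$ onto $\operatorname{span}\{v_j:j\in J_t\}$, in an orthonormal basis. Then $\sigma_{(i)}(H_t)\prec i/\sqrt t$.*

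*Proof.* By (G4), and by (G1) for the upper half of the spectrum, an $s\times s$ Ginibre matrix satisfies
$$\sigma_{(i)}\le C\log^2n\,\max(i,\sqrt s)/\sqrt s\quad\text{for all }i,\tag{A.2}$$
except with probability $Cne^{-cs\log^2n}$. A union bound over the at most $n^t$ values of $J_t$ gives $\sigma_{(i)}(H_t)\prec\max(i,\sqrt t)/\sqrt t$.

Suppose that $\sigma_{(i)}(H_t)\prec\max(i,n^\chi)/\sqrt t$ for all $t$ and $i$. We have just proved this for $\chi=1/2$. It suffices to show that $\chi$ can be halved.

Put $s=\lceil n^\chi\rceil$. Only the case $t>s\log^3n$ and $i\le s$ is new. Condition on $g_1,\dots,g_{t-s}$, and fix one of the at most $n^s$ possible sets $J_t$. Write $H_t=[M\ G]$, and let $r=\lceil s\log^2n\rceil$. By interlacing,
$$\sigma_{(r)}(M)\le\sigma_{(r+s)}(H_{t-s})\prec s/\sqrt t.$$
Now (A.1), (A.2) and (G2) give $\sigma_{(i)}(H_t)\prec\max(i,\sqrt s)/\sqrt t$. The failure probabilities in (A.2) and (G2) survive the union bound over $J_t$. ∎

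The next lemma is a variant of [19, Lemma 4.5].

**Lemma A.2.** *Let $M$ be fixed, with no more rows than columns, and suppose $\nu_\lambda(M)\le s/4$ and $\lambda\le\sqrt s$. Let $G$ be Ginibre with $s$ columns, and let $0<\theta\le1/20$. Then $\sigma_{(1)}([M\ G])\ge\theta^3\lambda$, except with probability $2(e\theta)^{s/2}$.*

*Proof.* Split the left singular space of $M$ into the part with singular values at most $\lambda$ and its complement, where the singular values form $\Sigma$. Split $G$ accordingly into $G_0$ and $G_1$. The first part has dimension at most $s/2$. Also $\lambda\|\Sigma^{-1}\|\le1$ and $\lambda^2\|\Sigma^{-1}\|_F^2\le s/2$. By (G3) and (G1), with the stated probability,
$$\|G_0^Ty_0\|\ge\tfrac12\theta\sqrt s\,\|y_0\|\ \text{ for all }y_0,\qquad\lambda\|\Sigma^{-1}G_1\|\le2\sqrt s/\theta.$$
Suppose a unit vector $y=(y_0,y_1)$ has $\|M^Ty\|\le\theta^3\lambda$. Then $\|\Sigma y_1\|\le\theta^3\lambda$, so $\|y_0\|\ge1/2$. Hence
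$$\|G^Ty\|\ge\theta\sqrt s/4-2\theta^2\sqrt s\ge\theta^3\lambda.\qquad∎$$

*Proof of Proposition 2.1.* Part (a) is Lemma A.1 for the coordinate vectors, conditionally on the seed.

For (b), put $\theta=\exp(-\log^{9/10}n)$ and $r_0=\lceil\sqrt{\log n}\rceil$. For $L\ge1$, let $\mathsf Q(r,L)$ be the statement that
$$\sigma_{(i)}(B_k)\ge\frac{i}{L\sqrt n}\qquad\text{for all }r\le i\le k\le n.$$
Let $r\ge r_0$ and $s=12r$. We show that, outside an event of probability $n^{-\omega(1)}$, the statement $\mathsf Q(r,L)$ implies
$$\sigma_{(i)}(A_{S,1:k})\ge\frac{\theta^6i}{L\sqrt n}\qquad\text{whenever }|S|=k,\ |S\setminus I_k|\le s,\ i\ge s^{2/3}.\tag{A.3}$$
Note that $(C\theta)^{cs^{4/3}}=n^{-s\,\omega(1)}$. If $k\le2s$, then (A.3) follows from (G4) and a union bound over $S$.

For $k>s$, put $\lambda=r/(L\sqrt n)$. Then $\nu_\lambda(B_{k-s})\le3r=s/4$. By Lemma A.2 and monotonicity, the matrix $\tilde B=A_{I_{k-s},1:k}$ satisfies
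$$\sigma_{(i)}(\tilde B)\ge\frac{\theta^3\max(i,r)}{L\sqrt n}\quad\text{for all }i.\tag{A.4}$$

Now let $k>2s$. Write $S=S_0\cup J$ with $S_0=S\cap I_{k-s}$, so that $s\le|J|\le2s$. There are $n^{O(s)}$ choices of $S_0$ and $J$, and $A_{S_0,1:k}$ also satisfies (A.4). By row deletion we may apply (A.1) to $A_{S,1:k}^T$. Except with probability $n^{-s\,\omega(1)}$, the estimates (G1) and (G4) give
$$\|\Sigma^{-1}G_1\|\le C\theta^{-3}L\log n\,\sqrt{n/r},\qquad\sigma_{(i)}(G_0)\ge\theta i/\sqrt{2s}\quad(s^{2/3}\le i\le s).$$
This proves (A.3) for $i\le s$, with $\theta^5$ in place of $\theta^6$. Monotonicity extends it to $i\le2s$. For $i>2s$, use $\sigma_{(i)}(A_{S,1:k})\ge\sigma_{(i-s)}(B_k)$.

Taking $S=I_k$ shows that $\mathsf Q(r,L)$ implies $\mathsf Q(\lceil(12r)^{2/3}\rceil,\theta^{-6}L)$. Start from the vacuous statement $\mathsf Q(n+1,1)$. After $O(\log\log n)$ rounds we reach $\mathsf Q(r_0,L)$ with $L=n^{o(1)}$.

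Thus (A.3) holds with this $L$ for every $r\ge r_0$. Extend a given $S$ to size $k$ using rows of $I_k$, and take $r=\max(r_0,|S\setminus I_k|)$. Summing the terms of $\nu_\lambda$ gives (b).

For (c), take $r=r_0$ and $s=12r_0$, so that $3^s=n^{o(1)}$. By (2.1), the coordinates of $y_i^k$ outside $I_{k-s}$ have $\ell_1$ norm at most $3^s$. This settles $k\le s$. For $k>s$, (A.4) gives $\|\tilde B^+\|_F\prec\sqrt n$. Orthogonality to $V_k$ bounds the norm of the remaining coordinates by
$$3^s\max_{p\notin I_{k-s}}\|\tilde B^{+T}A_{p,1:k}^T\|,$$
which is $\prec\sqrt n$ by row deletion and (G1). The active entries are inner products of $y_i^k$ with independent Gaussian columns. Finally, $\|A_{:,1:k}B_k^{-1}\|_F^2\le k+\sum_i\|y_i^k\|^2$.

For (d), take $v_p$ to be the $p$th coordinate vector if $k<\log^4n$. Otherwise put $r=\lceil\log^3n\rceil$, and let $\Pi$ project onto the $r$ lowest right singular vectors of $B_k$. With $a_i=A_{i,1:k}^T$, place $v_p=-B_k\Pi a_p/r$ on the coordinates $I_k$. Then $\langle y_i^k,v_p\rangle=a_i^T\Pi a_p/r$. By row deletion and Gaussian concentration, this equals $\mathbf 1_{i=p}+o(1)$ with overwhelming probability. Part (a) gives $\|v_p\|\le\sigma_{(r)}(B_k)\|\Pi a_p\|/r\prec k^{-1/2}$. ∎
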